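\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\alg}[1]{\textbf{#1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Wireless Network Stability in the SINR Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\'Asgeirsson, Halld\'orsson and Mitra showed that a distributed algorithm can
stabilize an $\Omega(1/\log^2 n)$ fraction of the throughput region of $n$
wireless links in the SINR model, in any metric space and under any
length-monotone, sub-linear power assignment. We give a short, self-contained
proof, which yields the larger fraction $\Omega(1/\log n)$ and does not use
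carrier sensing. As in their work, arrivals are Bernoulli, and senders share a
clock, know $n$ and learn whether their own transmissions succeed. One variant
of the algorithm handles i.i.d.\ arrivals of finite variance. Another keeps
expected queues at $O(\log^2 n)$ for Bernoulli arrivals at the original
efficiency.
\end{abstract}

\maketitle

\section{Introduction}

We consider a wireless network in which packets arrive at random at the senders
of $n$ links and wait there until they are delivered. The links share one
channel. In the SINR, or \emph{physical}, model, a transmission gets through
when its signal is strong enough relative to the noise and the sum of all other
signals. The senders must decide on their own when to transmit, and the network
is \emph{stable} if their queues stay bounded in expectation.

Tassiulas and Ephremides \cite{TE} identified the region of arrival rates that
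a central scheduler can sustain. The \emph{efficiency} of an algorithm is the
factor by which this region must be scaled for the algorithm to be stable.
\'Asgeirsson, Halld\'orsson and Mitra \cite[Thm.~1]{AHM} proved that a
distributed algorithm can have efficiency $\Omega(1/\log^2 n)$, in every metric
space and for every length-monotone, sub-linear power assignment. Kesselheim
\cite{K} obtained the same ratio at about the same time.

Both proofs are built on work of Kesselheim and V\"ocking \cite{KV}, which
supplies geometric bounds on interference and the analysis of an algorithm for
a fixed set of packets. Both then show that the interference among the arrivals
of a period is concentrated. Finally, both need a separate mechanism for
periods whose packets are not delivered in time: network-wide signaling by
carrier sensing in \cite{AHM}, and a clean-up phase in \cite{K}.

In this paper we prove the theorem from first principles. In each period, a
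sender contends for the channel with its new packets \emph{plus one} old packet.
The analysis rests on one fact: if the vector of transmission probabilities
lies in a small constant multiple of the throughput region, then a quarter of
the transmissions succeed in expectation. The only geometry behind this fact is
one chain of triangle inequalities and its mirror image. It follows that almost
every period delivers all the packets it takes on, and so shortens every
nonempty backlog by one. The resulting efficiency is $\Omega(1/\log n)$, under
the assumptions of \cite{AHM} (Bernoulli arrivals, a common clock, knowledge of
$n$ and acknowledgments) but with no carrier sensing.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:results} states
the results and relates them to earlier work. Section~\ref{sec:main} contains
the algorithm and the proof of the main theorem. Section~\ref{sec:ext} treats
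two variants.

\section{Model and Preliminaries}
\label{sec:model}

\subsubsection*{The SINR Model}
There are $n\ge2$ links. Link $v$ has a sender $s_v$ and a receiver $r_v$ in a
metric space with distance $d$, and uses power $P_v>0$. Write
$d_{uv}=d(s_u,r_v)$, and let $\ell_v=d_{vv}>0$ be the length of $v$. The power
assignment is \emph{length-monotone} and \emph{sub-linear}: if
$\ell_u\ge\ell_v$, then $P_u\ge P_v$ and
$P_u/\ell_u^\alpha\le P_v/\ell_v^\alpha$. Here $\alpha>0$ is the path-loss
exponent. Constants in our asymptotic notation depend only on $\alpha$.

Time is slotted. Let $\beta\ge1$ be the SINR threshold and $N\ge0$ the noise.
When the links of a set $S$ transmit in a slot, $v\in S$ \emph{succeeds}, and
delivers one packet, exactly when
\begin{equation}
\label{eq:sinr}
 \sum_{u\in S\setminus\{v\}}\frac{P_u}{d_{uv}^\alpha}\ \le\
 \tau_v:=\frac{P_v}{\beta\ell_v^\alpha}-N .
\end{equation}
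The set $S$ is \emph{feasible} if all its links succeed. Subsets of feasible
sets are feasible.

We may assume that every $\tau_v$ is positive. A link with $\tau_v<0$ can carry
no traffic and is discarded. If some $\tau_v=0$, then $N>0$, and lowering $N$
slightly changes the outcome of none of the finitely many tests
\eqref{eq:sinr}.

\begin{defn}
The \textbf{affectance} of $u$ on $v$ is
$a_u(v)=\min\{1,\,P_u/(\tau_v d_{uv}^\alpha)\}$. A set in either position
denotes the sum over its members.
\end{defn}

This is the definition of \cite{KV,AHM}, except that we apply the formula also
when $u=v$, where it gives $a_v(v)=1$. By \eqref{eq:sinr},
\begin{align}
 a_M(v)&\le2 &&\text{if $M$ is feasible and $v\in M$,}\label{eq:feas}\\
 a_{S\setminus\{v\}}(v)&\ge1 &&\text{if $S$ transmits and $v\in S$ fails.}
 \label{eq:fail}
\end{align}

\subsubsection*{Stability of Stochastic Processes}
Queues start empty. Arrivals are independent across slots and links, and those
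at link $v$ are identically distributed with mean $\lambda_v$ per slot.
Following \cite{AHM}, we take them to be Bernoulli, except in
Section~\ref{sec:general}.

The \emph{throughput region} $\Lambda$ is the convex hull of the indicator
vectors $\one_M$ of all feasible sets $M$. Since feasibility passes to subsets,
$\Lambda$ is down-closed: $0\le x\le y\in\Lambda$ implies $x\in\Lambda$. It is
thus the same as the region defined in \cite{AHM} through maximal feasible
sets. By convexity, $s\Lambda+t\Lambda=(s+t)\Lambda$ for $s,t\ge0$. As single
links are feasible, the all-ones vector $\one$ lies in $n\Lambda$. For a vector
$x\ge0$ we write $|x|=\sum_v x_v$.

\begin{defn}
An algorithm is \textbf{$\gamma$-efficient} if, for every
$\lambda\in\gamma\Lambda$, the expected length of each queue is bounded
uniformly in time.
\end{defn}

In our \emph{distributed} algorithms, a sender knows only $n$, $\alpha$, the
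slot number, its own arrivals, and which of its own transmissions succeeded.

\section{Results and related work}
\label{sec:results}

The following theorem contains \cite[Thm.~1]{AHM}.

\begin{theorem}
\label{thm:main}
For links in any metric space, any length-monotone, sub-linear power assignment
and Bernoulli arrivals, there is a distributed algorithm that is
$\gamma$-efficient with $\gamma=\Omega(1/\log n)$. For $\lambda\in\gamma\Lambda$,
each queue has expected length $O(n\log^2n)$ at all times.
\end{theorem}

The theorem in \cite{AHM} gives no explicit bound on the queues, but the
algorithm there has periods of length $O(\log^2n)$, and ours are longer by a
factor of order $n$. Part (b) below recovers the short periods at the original
efficiency.

\begin{theorem}
\label{thm:ext}
For the same networks and power assignments:
\begin{enumerate}
\item[(a)] For i.i.d.\ arrivals of finite variance, there is an
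$\Omega(1/\log n)$-efficient distributed algorithm.
\item[(b)] For Bernoulli arrivals, there is a distributed algorithm under which
each queue has expected length $O(\log^2n)$ at all times whenever
$\lambda\in\gamma\Lambda$, where $\gamma=\Omega(1/\log^2n)$.
\end{enumerate}
\end{theorem}

Powers are fixed throughout. We do not address the separate theorem of
\cite{AHM} on power control.

Ratios better than those of \cite{AHM,K} were known in special cases.
Halld\'orsson, Holzer, Mitra and Wattenhofer \cite{HHMW} save a logarithmic
factor for the powers $P_v=\ell_v^{c\alpha}$ with $0<c\le1$, provided that no
link is close to the noise limit. This excludes uniform power. The algorithm of
\cite{CISS} has constant efficiency for linear power, but its general guarantee
depends on the ratio of the longest to the shortest link. Chaporkar and
Proutiere \cite{CP} approach full efficiency in a model where senders learn the
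interference levels at their receivers. We have not found the ratio
$\Omega(1/\log n)$ stated for the whole class of power assignments considered
here.

Technically, the closest work is the $O(\log n)$-approximation of Halld\'orsson
and Mitra \cite{HM} for scheduling a fixed set of links. Our
Lemma~\ref{lem:quarter} is a fractional form of their Lemma~3.1 and Theorem~4.
Restricting a feasible set to its links of small outgoing affectance is their
idea, as is the double counting that follows. Comparing a link with a nearest
member of a feasible set is also a known method; see \cite[Lemma~3.4]{HM},
which follows \cite{AM}, and \cite[Lemma~8]{CISS}. Serving arrivals period by
period is common to \cite{AHM} and \cite{K}. Retrying failed packets at a low
rate comes from Kesselheim's clean-up phase \cite{K}.

Three changes make the proof shorter.
\begin{itemize}
\item We choose the nearest link by a \emph{weighted} distance
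(Lemma~\ref{lem:near}). The comparison then holds for every set of longer
links, feasible or not. This removes the signal strengthening, the separation
lemma and the exceptional link needed in \cite{HM,CISS}, and one calculation
covers both incoming and outgoing affectance.
\item Periods are long enough that the packets of a period, counted link by
link, lie in a multiple of $\Lambda$. No interference measure for sets of
packets has to be defined or shown to concentrate.
\item An old packet is treated just like a new one. There is no signaling, no
search for the right transmission probability and no second phase.
\end{itemize}

\section{Main Algorithm}
\label{sec:main}

Let $\rho=\lceil24\cdot3^\alpha\rceil$, and let $h$ be the least positive
integer with $2^h\ge640\rho(nh)^3$, so that $h=\Theta(\log n)$. Set
\[
 W=4\rho nh,\qquad \theta=4Wh,\qquad
 \gamma=\frac{nh}{\theta}=\frac1{16\rho h}.
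\]
Time is cut into \emph{periods} of $\theta$ slots, and every sender runs
\alg{PlusOne}. We fix $\lambda\in\gamma\Lambda$.

\begin{algorithm}[ht]
\caption{PlusOne (at the sender of link $v$; the backlog is initially empty)}
\begin{algorithmic}[1]
\FOR{each period}
  \STATE Form a \emph{batch} from the packets that arrived in the previous period
  \STATE If the \emph{backlog} is not empty, move one packet from it to the batch
  \FOR{each of the $\theta$ slots}
    \STATE Let $x_v$ be the current size of the batch
    \STATE With probability $\min\{1,x_v/W\}$, transmit a packet of the batch;
           remove it on success
  \ENDFOR
  \STATE Move what is left of the batch to the backlog
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Scheduling a single slot}

We first show that a set of long links contains a stand-in for any shorter
link, both as a receiver and as a sender.

\begin{lemma}
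\label{lem:near}
Let $v$ be a link and $S$ a nonempty set of links of length at least $\ell_v$.
There are $y,z\in S$ such that, for all $u\in S$,
\[
 a_u(v)\le3^\alpha a_u(y)\qquad\text{and}\qquad a_v(u)\le3^\alpha a_z(u).
\]
\end{lemma}

\begin{proof}
Put $p_u=P_u^{1/\alpha}$ and $w_u=\tau_u^{-1/\alpha}$. Both are nondecreasing
in $\ell_u$, by length-monotonicity and sub-linearity respectively. Also
$\ell_u\le p_uw_u$, because $\tau_u\le P_u/\ell_u^\alpha$. With
$D_{uv}=d_{uv}/(p_uw_v)$ we have $a_u(v)=\max\{1,D_{uv}\}^{-\alpha}$.

Choose $y\in S$ to minimize $d(r_v,r_y)/w_y$. For every $u\in S$,
\[
 \frac{d_{uy}}{w_y}
 \le\frac{d_{uv}}{w_y}+\frac{d(r_v,r_y)}{w_y}
 \le\frac{d_{uv}}{w_y}+\frac{d(r_v,r_u)}{w_u}
 \le\frac{d_{uv}}{w_y}+\frac{d_{uv}+\ell_u}{w_u}
 \le\frac{2d_{uv}}{w_v}+p_u .
\]
Dividing by $p_u$ gives $D_{uy}\le2D_{uv}+1\le3\max\{1,D_{uv}\}$, which proves
the first bound.

For the second, exchange senders with receivers and $p$ with $w$. That is,
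choose $z\in S$ to minimize $d(s_v,s_z)/p_z$. The same chain gives
$d_{zu}/p_z\le2d_{vu}/p_v+w_u$, and so $D_{zu}\le2D_{vu}+1$.
\end{proof}

\begin{lemma}
\label{lem:quarter}
If the links transmit independently, with a vector of probabilities
$\pi\in\frac1\rho\Lambda$, then the expected number of successes is at least
$|\pi|/4$.
\end{lemma}

\begin{proof}
For a feasible set $M$, let $M^*=\{z\in M: a_z(M)\le4\}$. By \eqref{eq:feas} we
have $a_M(M)\le2|M|$, so $|M^*|\ge|M|/2$. Write $S_{\ge v}$ for the links of $S$
of length at least $\ell_v$. Lemma~\ref{lem:near}, applied to $M_{\ge v}$ and to
$(M^*)_{\ge v}$ when they are nonempty, shows that for every link $v$,
\begin{equation}
\label{eq:inout}
 a_{M_{\ge v}}(v)\le2\cdot3^\alpha
 \qquad\text{and}\qquad
 a_v\bigl((M^*)_{\ge v}\bigr)\le4\cdot3^\alpha .
\end{equation}
Charging each pair of links to the shorter one, we get for all feasible $F$
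and $M$,
\begin{equation}
\label{eq:pair}
 a_F(M^*)\le\sum_{v\in M^*}a_{F_{\ge v}}(v)
   +\sum_{u\in F}a_u\bigl((M^*)_{\ge u}\bigr)
 \le3^\alpha\bigl(2|M|+4|F|\bigr).
\end{equation}

By \eqref{eq:fail}, independence and Markov's inequality,
\begin{equation}
\label{eq:markov}
 \Pro(v\text{ succeeds})\ge
 \pi_v\cdot\max\Bigl\{0,\ 1-\sum_u\pi_ua_u(v)\Bigr\}.
\end{equation}
Write $\pi=\sum_im_i\one_{M_i}$ with $M_i$ feasible, $m_i\ge0$ and
$\sum_im_i=1/\rho$. Let $\pi^*=\sum_im_i\one_{M_i^*}$, so that $\pi^*\le\pi$ and
$|\pi^*|\ge|\pi|/2$. By \eqref{eq:markov} and \eqref{eq:pair}, the expected
number of successes is at least
\[
 \sum_v\pi_v^*\Bigl(1-\sum_u\pi_ua_u(v)\Bigr)
 =|\pi^*|-\sum_{i,j}m_im_j\,a_{M_i}(M_j^*)
 \ge\frac{|\pi|}2-\frac{6\cdot3^\alpha}{\rho}|\pi|
 \ge\frac{|\pi|}4 . \qedhere
\]
\end{proof}

\subsection{Stability}

Call a period \emph{clean} if every link delivers its whole batch in it.

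\begin{lemma}
\label{lem:clean}
Conditioned on the backlogs at its start, a period is clean with probability at
least $1-\frac1{8\theta}$.
\end{lemma}

\begin{proof}
Let $X_v$ be the number of arrivals at $v$ in the previous period. The
algorithm has not yet looked at these packets, so $X$ is independent of the
backlogs. Since $\Ex\,2^{X_v}\le(1+\lambda_v)^\theta\le4^{\theta\lambda_v}$,
Markov's inequality gives $\Pro(X_v>2\theta\lambda_v+h)\le2^{-h}$. Hence, except
with probability $n2^{-h}$, the vector of batch sizes starts out with
\begin{equation}
\label{eq:fit}
 x\le2\theta\lambda+2h\one\in4nh\Lambda .
\end{equation}

Suppose it does. Batches only shrink, so $x/W\in\frac1\rho\Lambda$ throughout
the period. By Lemma~\ref{lem:quarter}, each slot multiplies $\Ex|x|$ by at most
$1-\frac1{4W}$. Initially $|x|\le4n^2h$, so after $\theta=4Wh$ slots
$\Pro(x\ne0)\le\Ex|x|\le4n^2he^{-h}$.

The two failure probabilities add up to at most
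$5n^2h2^{-h}\le1/(128\rho nh^2)=\frac1{8\theta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a link, and let $B$ and $B'$ be the sizes of its backlog before and after a
period. Always $B'\le B+\theta$, and $B'=\max\{B-1,0\}$ if the period is clean.
Put $Z=2^{B/\theta}$ and $Z'=2^{B'/\theta}$. As
$2^{-1/\theta}\le1-\frac1{2\theta}$,
\begin{equation}
\label{eq:step}
 Z'\le Z-\frac{Z-1}{2\theta}+2Z\cdot\one[\text{the period is not clean}] .
\end{equation}
By Lemma~\ref{lem:clean},
\begin{equation}
\label{eq:drift}
 \Ex Z'\le\Bigl(1-\frac1{4\theta}\Bigr)\Ex Z+\frac1{2\theta}.
\end{equation}
Initially $Z=1$, so by induction $\Ex Z\le2$ in every period. Jensen's
inequality gives $\Ex B\le\theta$. Any other packet in the queue arrived in the
current or the previous period. The expected queue length is therefore at most
$3\theta=O(n\log^2n)$ at all times.
\end{proof}

\subsection{Distributed implementation}

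\alg{PlusOne} is distributed as it stands. A sender computes $W$ and $\theta$
from $n$ and $\alpha$, finds the period boundaries from the clock, and uses
acknowledgments to update its batch. The implementation in \cite{AHM} uses the
same information and, in addition, requires senders to detect when the whole
network is silent.

\section{Extensions}
\label{sec:ext}

\subsection{General arrivals}
\label{sec:general}

Bursts can be smoothed by a buffer that drains slightly faster than the
observed arrival rate. (Estimating rates by running averages was suggested in
\cite{CISS}.) We use two classical facts about i.i.d.\ variables
$X_1,X_2,\dots$ with mean $\mu$, finite variance $\sigma^2$ and running averages
$\bar X_k$.
\begin{itemize}
\item (Hsu and Robbins \cite{HR}) $\sum_k\Pro(|\bar X_k-\mu|>1)<\infty$.
\item (Kingman \cite{Ki}) If $J_0=0$ and $J_k=\max\{0,J_{k-1}+X_k-\mu-1\}$, then
$\Ex J_k\le\sigma^2/2$ for all $k$.
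\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:ext}(a)]
Keep $W$, $\theta$ and $\gamma$. At link $v$, let $X_k$ count the arrivals in
period $k$, so that $\mu=\theta\lambda_v\le\theta-1$. Arrivals enter a buffer.
At the end of period $k$, the buffer releases
$c_k=\min\{\theta,\lceil\bar X_k\rceil+2\}$ packets, or all it has if that is
fewer. The released packets form the next batch in line~2 of \alg{PlusOne}.

Call $k$ \emph{bad} if $|\bar X_k-\mu|>1$ at some link. By the first fact, the
total number $K$ of bad indices has finite mean. If $k$ is not bad, then
$\mu+1\le c_k\le\mu+4$ at every link.

By induction, the buffer after the $k$th release holds at most $J_k$ packets,
plus $\theta$ for each bad index so far. Its expected size is thus at most
$\sigma^2/2+\theta\,\Ex K$.

To bound the backlog, condition on all arrivals. If $k$ is not bad, the batches
of period $k+1$ satisfy \eqref{eq:fit}, since $2h\ge5$. The proof of
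Lemma~\ref{lem:clean} then applies, and \eqref{eq:drift} gives
$\Ex Z'\le\max\{\Ex Z,2\}$. If $k$ is bad, we still have $Z'\le2Z$, since
$c_k\le\theta$. So the conditional mean of $Z$ never exceeds $2^{K+1}$, and
that of $B$ never exceeds $\theta(K+1)$. Hence $\Ex B\le\theta(\Ex K+1)$.

The remaining packets were just released or arrived in the current period, and
they number at most $2\theta$ in expectation.
\end{proof}

\subsection{Short queues}

With short periods the batches need not satisfy \eqref{eq:fit}, so we bound
their affectance directly, as is done in \cite{AHM,K}.

\begin{proof}[Proof of Theorem~\ref{thm:ext}(b)]
Keep $\rho$ and $h$, and set $W=6h$, $\theta=2Wh$ and $\gamma=1/(\rho\theta)$.
Following \cite{K}, sender $v$ executes line~3 only with probability $1/n$,
independently in each period. Let $\xi_v$ be the indicator that it does.

Let $b_{uv}=a_u(v)+a_v(u)$ if $\ell_u\ge\ell_v$, and $b_{uv}=0$ otherwise.
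Repeatedly replacing a feasible set $M$ by $M\setminus M^*$ empties it within
$1+\log_2n\le h$ steps. So \eqref{eq:inout} gives
\[
 \sum_{u\in M}b_{uv}\le3^\alpha(2+4h)\le\rho h/4 ,
\]
which is the logarithmic bound of \cite{KV}. Let $X_u$ be as in
Lemma~\ref{lem:clean}, and put $Y_v=\sum_ub_{uv}(X_u+\xi_u)$. Since
$\theta\lambda\in\frac1\rho\Lambda$, we have $\Ex Y_v\le h/4+2\le h/2$. Now
$Y_v$ is a sum of independent terms in $[0,2]$, and $2^t\le1+2t$ on this
interval. Thus $\Ex\,2^{Y_v}\le e^{2\Ex Y_v}\le4^h$. Except with probability
$n2^{-h}$, therefore, $Y_v\le3h$ for all $v$.

In that case, throughout the period, $x_v\le3h/2$ (as $b_{vv}=2$) and
\[
 \sum_{u,v}x_ux_va_u(v)\le\sum_vx_v\sum_ub_{uv}x_u\le3h|x| .
\]
By \eqref{eq:markov}, each slot delivers at least $|x|/W-3h|x|/W^2=|x|/(2W)$
packets in expectation, so $\Ex|x|\le2nhe^{-h}$ at the end of the period. Given
the backlogs, the period thus fails to be clean with probability at most
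$3nh2^{-h}\le\frac1{8n\theta}$.

Inequality \eqref{eq:step} holds with the term $\frac{Z-1}{2\theta}$ multiplied
by $\xi_v$. Hence \eqref{eq:drift} holds with $n\theta$ in place of $\theta$ in
its coefficients. As before, $\Ex Z\le2$, and each queue has expected length at
most $3\theta=O(\log^2n)$.
\end{proof}

\begin{thebibliography}{11}

\bibitem{CISS}
E.~I. \'Asgeirsson, M.~M. Halld\'orsson and P.~Mitra.
A fully distributed algorithm for throughput performance in wireless networks.
In \emph{CISS}, 2012. arXiv:1203.3962.

\bibitem{AHM}
E.~I. \'Asgeirsson, M.~M. Halld\'orsson and P.~Mitra.
Wireless network stability in the SINR model.
arXiv:1210.4446, 2012.

\bibitem{AM}
E.~I. \'Asgeirsson and P.~Mitra.
On a game theoretic approach to capacity maximization in wireless networks.
In \emph{INFOCOM}, 2011. arXiv:1008.1556.

\bibitem{CP}
P.~Chaporkar and A.~Proutiere.
Optimal distributed scheduling in wireless networks under the SINR interference
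model. arXiv:1305.0384, 2013.

\bibitem{HHMW}
M.~M. Halld\'orsson, S.~Holzer, P.~Mitra and R.~Wattenhofer.
The power of non-uniform wireless power.
In \emph{SODA}, 2013. arXiv:1210.3371.

\bibitem{HM}
M.~M. Halld\'orsson and P.~Mitra.
Nearly optimal bounds for distributed wireless scheduling in the SINR model.
In \emph{ICALP}, 2011. Statement numbers refer to arXiv:1104.5200.

\bibitem{HR}
P.~L. Hsu and H.~Robbins.
Complete convergence and the law of large numbers.
\emph{Proc. Nat. Acad. Sci. USA}, 33:25--31, 1947.

\bibitem{K}
T.~Kesselheim.
Dynamic packet scheduling in wireless networks.
In \emph{PODC}, 2012. arXiv:1203.1226.

\bibitem{KV}
T.~Kesselheim and B.~V\"ocking.
Distributed contention resolution in wireless networks.
In \emph{DISC}, pages 163--178, 2010.

\bibitem{Ki}
J.~F.~C. Kingman.
Some inequalities for the queue GI/G/1.
\emph{Biometrika}, 49:315--324, 1962.

\bibitem{TE}
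L.~Tassiulas and A.~Ephremides.
Stability properties of constrained queueing systems and scheduling policies for
maximum throughput in multihop radio networks.
\emph{IEEE Trans. Automat. Control}, 37(12):1936--1948, 1992.

\end{thebibliography}

\end{document}
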